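# A SHORT PROOF OF DEVROYE'S RESULTS ON EXACT SAMPLING FROM A GENERATING FUNCTION OR A MOMENT SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye (1991) showed that, with exact real arithmetic, every nonnegative integer-valued random variable $X$ can be generated from evaluations of its generating function $k$. We give a short proof, based on a simpler algorithm that works with tail probabilities. For any prescribed $\epsilon\in(0,1]$, the expected number of evaluations is at most $1+(1+\epsilon)E(X)$, whereas the original bound involves $E(X^3)$. If $k(s)<\infty$ for some $s>2$, the same loop generates $X$ from its factorial moments, consulting at most $k(3)$ of them on average. We also recover the cost bound for rejection from a known dominating vector.

**Table of contents.** 1. Introduction. 2. Differences on a geometric grid. 3. Inversion with intervals. 4. Expected cost with a given generating function. 5. Expected cost with a given moment sequence. 6. Rejection from a dominating vector. 7. References.

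**Keywords and phrases.** Exact simulation, generating function, factorial moments, inversion method, series method. **AMS Subject Classification.** 65C10.

## 1. Introduction.

Consider a random variable $X$ on $\{0,1,2,\ldots\}$, and write

$$p_r=P(X=r),\qquad k(s)=E(s^X),\qquad M_j=E\big(X(X-1)\cdots(X-j+1)\big).$$

We want to generate $X$ when all we have is a black box for $k$, or one for the sequence $M_j$. We use the model of Devroye (1991): real numbers are stored and manipulated exactly, and independent uniform $[0,1]$ variates are available. An algorithm is **exact** if it halts with probability one and its output is distributed as $X$.

The central result of that paper is an exact algorithm valid for all generating functions, with a bound on its expected cost (sections 8 and 9, Lemma 4). Companion results treat moment sequences (Lemmas 6 and 7) and rejection (sections 4 and 5). As the paper labels none of these a theorem, we prove all three, in the following form.

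THEOREM. *Fix $\epsilon\in(0,1]$.*

**A.** *There is an algorithm that uses only values of $k$ on $(0,1)$ and is exact for every generating function $k$. The number $N$ of evaluations of $k$ satisfies*
$$E(N)\le 1+(1+\epsilon)E(X).$$

**B.** *There is an algorithm that uses only the factorial moments and is exact whenever $k(s)<\infty$ for some $s>2$. The number $N$ of moments consulted, counting repetitions, then satisfies*
$$E(N)\le k(3).$$

**C.** *Suppose that $p_r\le cq_r$ for all $r$, where $c$ is a known constant and $(q_r)$ is a known probability vector from which we can sample. Let $\psi(r)\ge1$ be a known bound on the time needed to compute one difference of $k$ of order $r$, as defined in (1) below. Then there is an exact rejection algorithm whose expected time spent on differences is at most*
$$c\sum_{r=0}^\infty q_r\psi(r)+\epsilon.$$

*In each part, exactness holds even if the bound is infinite.*

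The table compares these bounds with the original ones. Here $\mu_j=E(X^j)$.

| Part | Devroye (1991) | This paper |
|---|---|---|
| A | $(2+\log_2e)(\mu_3+6\mu_2+11\mu_1+3)/6$, plus two nonnegative terms | $1+(1+\epsilon)\mu_1$ |
| B | $k(3)$ plus a rejection constant, if $k(s)<\infty$ for some $s>3$ | $k(3)$ |
| C | $c\sum q_r\psi(r)+O(\epsilon)$ | $c\sum q_r\psi(r)+\epsilon$ |

The original bound in A is at least $1+2\mu_1$, so each of the three guarantees is matched or improved. We get there by changing the algorithms, and make no new claims about the original ones.

We know of no earlier proof of part A other than Devroye's. It estimates each $p_r$ by an equally spaced difference, whose error is controlled by a multiple integral and a negative binomial series. The estimates are then added up, with a separate step size for each index, and all are recomputed whenever more accuracy is needed. Finally, the cost is found by integrating the logarithm of the distance from a uniform variate to the edge of its cell.

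These steps can be avoided by estimating $P(X>r)$ directly. No errors then accumulate. Since tail probabilities decrease, their estimates have small *relative* error, so the error bounds can be summed over the whole algorithm at once. A geometric grid reduces the error estimate to a geometric series and lets us reuse every evaluation. The proof of part A consists of Lemmas 1 and 2 and a short calculation in section 4. In part B, we dispense with the dominating vector, its generator and the analyticity argument. Part C follows the original argument, with our Lemma 1 in place of Devroye's.

Several ingredients are borrowed. Deciding a comparison from converging bounds is the series method (Devroye (1981, 1986)). Charging an undecided comparison to the length of an interval, and exploiting monotone coefficients to get relative errors, both occur in the treatment of rejection in Devroye (1991, sections 5 and 14). The generating function of the tails is classical (Feller (1968, section XI.1)). Our difference operator is, up to a factor, Jackson's $q$-derivative at $q=1/2$ (see Kac and Cheung (2002)), and the reuse of values on a halving grid is familiar from Richardson extrapolation.

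Related later work starts from different information. Barabesi and Pratelli (2012) assume a finite second moment and use integrals of the characteristic function. Draper, Harris and Saad (2026) take an oracle for the distribution itself as given and study the cost in random bits and time.

## 2. Differences on a geometric grid.

For a function $f$ on $(0,1)$, define its **difference of order $r$**, written $f_r$, by

$$f_0=f,\qquad f_{r+1}(s)=\frac{f_r(s)-f_r(s/2)}{s}.\tag{1}$$

Thus $f_r(s)$ is computed from $f(s),f(s/2),\ldots,f(s/2^r)$. Put $\gamma_r=\prod_{j=1}^r(1-2^{-j})$, with $\gamma_0=1$.

LEMMA 1. *Bounds for a coefficient. Let $f(s)=\sum_{n\ge0}a_ns^n$ with $0\le a_n\le1$. For $r\ge0$ and $0<s\le1/2$,*

$$a_r\le\frac{f_r(s)}{\gamma_r}\le a_r+8s\sup_{n>r}a_n.$$

PROOF. One step of (1) removes the constant term and turns $s^n$ into $(1-2^{-n})s^{n-1}$. Hence

$$f_r(s)=\sum_{n=0}^\infty a_{r+n}\,s^n\prod_{j=n+1}^{n+r}(1-2^{-j}).$$

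The term $n=0$ is $\gamma_ra_r$. The other terms are nonnegative, and their sum is at most $(s+s^2+\cdots)\sup_{n>r}a_n\le2s\sup_{n>r}a_n$. Finally, $\gamma_r\ge\frac12\left(1-\frac14-\frac18-\cdots\right)=\frac14$. □

## 3. Inversion with intervals.

Write $T_r=P(X>r)$. Suppose that for all $r,m\ge0$ we can compute a nonrandom closed interval $I(r,m)$ containing $T_r$, and denote its length by $|I(r,m)|$. The following loop looks for the first tail probability that falls below a uniform variate.

```
Generate U uniformly on [0,1].
r ← 0, m ← 0
while True do
   [a,b] ← I(r,m)
   if U > b then return r
   else if U < a then r ← r+1, m ← 0
   else m ← m+1
```

LEMMA 2. *Validity and cost of the loop. If $\sum_m|I(r,m)|<\infty$ for each $r$, then the algorithm is exact, and the number $L$ of passes through the loop satisfies*

$$E(L)\le1+E(X)+\sum_{r,m\ge0}|I(r,m)|.$$

PROOF. Let $Z_r$ be the number of indices $m$ for which $U\in I(r,m)$. Then $E(Z_r)\le\sum_m|I(r,m)|<\infty$, so all the $Z_r$ are finite with probability one. The comparison of $U$ with $T_r$ is settled correctly within $1+Z_r$ passes. Since $T_r\downarrow0$, the algorithm almost surely halts and returns $Y=\min\{r:U>T_r\}$. We have $P(Y>r)=P(U\le T_r)=T_r$, so $Y$ is distributed as $X$. Now take expectations in $L\le1+Y+\sum_rZ_r$. □

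## 4. Expected cost with a given generating function.

PROOF OF PART A. For $0<s<1$, one evaluation of $k$ gives

$$g(s)=\frac{1-k(s)}{1-s}=E\Big(\sum_{0\le n<X}s^n\Big)=\sum_{n=0}^\infty T_ns^n.$$

Put $s_m=\epsilon2^{-m-4}$, and run the loop with

$$I(r,m)=\left[\frac{V}{1+8s_m},\,V\right],\qquad V=\frac{g_r(s_m)}{\gamma_r}.$$

As $T_n$ is nonincreasing, Lemma 1 gives $T_r\le V\le(1+8s_m)T_r$. Thus $I(r,m)$ contains $T_r$. Its length is $8s_m$ times its left endpoint, and so

$$\sum_{m=0}^\infty|I(r,m)|\le\sum_{m=0}^\infty 8s_mT_r=\epsilon T_r.$$

Since $\sum_rT_r=E(X)$, Lemma 2 shows that the algorithm is exact and that $E(L)\le1+(1+\epsilon)E(X)$.

Pass $(r,m)$ needs only values among $k(s_0),\ldots,k(s_{r+m})$, which we store as they are computed. The index $r+m$ starts at zero and rises by at most one from one pass to the next. Each pass therefore needs at most one new evaluation, and $N\le L$. □

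The saving in evaluations does not conceal a large amount of arithmetic. In pass $(r,m)$, compute and store $g_j(s_{r+m-j})$ for $j=0,\ldots,r$. By (1), each entry with $j\ge1$ comes from the preceding entry and from one stored in pass $(r,m-1)$, or in pass $(r-1,0)$ if $m=0$. A pass thus takes $O(r+1)$ operations. The expected number of passes with a given $r$ is at most $P(X\ge r)+\epsilon T_r\le2P(X\ge r)$, so the expected number of operations is $O(E((X+1)^2))$.

Note also that the grid does not depend on $U$. If values of $k$ are kept between calls, then $n$ variates that would separately need $N_1,\ldots,N_n$ evaluations need only $\max_iN_i$ evaluations together.

## 5. Expected cost with a given moment sequence.

For moments, only the intervals change. We use the Bonferroni bounds for tail probabilities. Devroye (1991, section 13) suggested inversion based on the corresponding series, for which he cites Laurent (1965), but did not analyze it. Define

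$$b_{r,i}=\frac{M_{r+i+1}}{r!\,i!\,(r+i+1)},\qquad S_{r,m}=\sum_{i=0}^m(-1)^ib_{r,i},\qquad S_{r,-1}=0.$$

LEMMA 3. *Bonferroni bounds for the tails. If all moments of $X$ are finite, then*

$$b_{r,i}=\sum_{n\ge r}T_n\binom nr\binom{n-r}{i},\tag{2}$$

*and $T_r$ lies between $S_{r,m-1}$ and $S_{r,m}$ for all $r,m\ge0$.*

PROOF. For $j\ge0$,

$$\sum_{n\ge0}T_n\binom nj=E\Big(\sum_{0\le n<X}\binom nj\Big)=E\binom X{j+1}=\frac{M_{j+1}}{(j+1)!}.$$

Take $j=r+i$ and multiply by $\binom{r+i}{r}$ to obtain (2). By Pascal's rule, $\sum_{i=0}^m(-1)^i\binom yi$ equals $(-1)^m\binom{y-1}{m}$ for integers $y\ge1$. It equals $1$ for $y=0$. Hence (2) gives

$$S_{r,m}=T_r+(-1)^m\sum_{n>r}T_n\binom nr\binom{n-r-1}{m}\qquad(m\ge0).$$

The last sum is nonnegative, and $S_{r,-1}=0\le T_r$. □

PROOF OF PART B. Fix $s>2$ with $k(s)<\infty$. (The algorithm need not know $s$.) By Markov's inequality, $T_n\le k(s)s^{-n}$, so all moments are finite. Let $I(r,m)$ be the interval with endpoints $S_{r,m-1}$ and $S_{r,m}$. It contains $T_r$ and has length $b_{r,m}$. By (2) and the binomial theorem,

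$$\sum_{m\ge0}|I(r,m)|=\sum_{n\ge r}T_n\binom nr2^{n-r}<\infty,$$

and

$$\sum_{r,m\ge0}|I(r,m)|=\sum_{n\ge0}T_n3^n=E\left(\frac{3^X-1}{2}\right).$$

All terms here are nonnegative, so the sums may be interchanged. Each pass adds one term to a running sum and thus consults one moment. By Lemma 2, the algorithm is exact, and

$$E(N)\le E\left(1+X+\frac{3^X-1}{2}\right)\le E(3^X)=k(3),$$

because $1+2X\le3^X$. □

## 6. Rejection from a dominating vector.

Here we apply Lemma 1 to $k$ itself. By induction in (1), $s^rk_r(s)$ is a linear combination of $r+1$ values of $k$, with weights that depend neither on $k$ nor on $s$. So $\psi(r)$ can be taken proportional to $r+1$ if the weights are available at unit cost, and to $(r+1)^2$ if the recursion is used. These are the same two costs that Devroye considers for equally spaced differences.

Put $t_r=\epsilon2^{-r-5}/\psi(r)$.

```
repeat
   Generate R from (q_r), and independently U uniformly on [0,1].
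   W ← U c q_R, s ← 2 t_R
   repeat
      s ← s/2, V ← k_R(s)/γ_R
   until W ∉ [V − 8s, V]
until W < V − 8s
return R
```

PROOF OF PART C. Given $R=r$, the intervals of the inner loop all contain $p_r$ by Lemma 1, and their lengths add up to $16t_r$. Since $W$ is uniform on $[0,cq_r]$, the expected number of intervals examined is at most $1+16t_r/(cq_r)$. In particular, the inner loop ends almost surely, and the candidate is then accepted precisely when $W<p_r$.

One trial therefore returns $r$ with probability $p_r/c$. So the algorithm is exact and takes $c$ trials on average. By Wald's identity for nonnegative summands, the expected time spent on differences is at most

$$c\sum_{r:\,q_r>0}q_r\psi(r)\left(1+\frac{16t_r}{cq_r}\right)\le c\sum_{r\ge0}q_r\psi(r)+\epsilon\sum_{r\ge0}2^{-r-1}=c\sum_{r\ge0}q_r\psi(r)+\epsilon.\qquad\square$$

The same calculation handles the finite and monotone cases considered by Devroye. If $p_r=0$ for $r>n$, with $n$ known, tabulate $u_r=k_r(t_r)/\gamma_r$ for $0\le r\le n$, and take $c=\sum u_r$ and $q_r=u_r/c$. Lemma 1 gives $p_r\le u_r$ and $c\le1+\epsilon/2$. The first interval for each $r$ is now in the table, so after the set-up the expected time spent on differences is at most $\epsilon$ per variate.

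If instead $p_r$ is known to be nonincreasing, use the intervals $[V/(1+8s),V]$, whose lengths are at most $8sp_r$. The bound of part C then holds with the larger starting points $t_r=\epsilon/(16\psi(r))$.

Like the original algorithms, ours subtract nearly equal numbers. The bounds above concern exact arithmetic and say nothing about the working precision needed on a real machine.
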